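\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\sog}{SO(3)}
\newcommand{\Rd}{\partial}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{An elementary derivation of the rank four system for Fisher distribution on the rotation group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Sei, Shibata, Takemura, Ohara and Takayama
that the normalizing constant of Fisher distribution on $\sog$ satisfies
an explicit system of six differential equations of holonomic rank four.
All six equations are linear combinations of copies of Bessel's equation.
The rank is four because the distribution can concentrate
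at each of the four diagonal rotations.
The proof needs no Gr\"obner basis, no check of integrability conditions and no computer.
\\
{\it Keywords: Bessel function; directional statistics; holonomic rank;
Laplace's method; rotation group.}
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In this paper we prove the main theorem of \citet[Theorem 1]{Sei2013} by calculus.
That theorem gives differential equations for the normalizing constant of Fisher distribution
on $\sog$ and determines their holonomic rank.
It supplies the $4\times 4$ Pfaffian system with which the holonomic gradient descent
of \citet{Nakayama2011} is run on rotation data.

The idea is already visible on the circle.
There the normalizing constant is the modified Bessel function
$I_0(z)=(2\pi)^{-1}\int_0^{2\pi}e^{z\cos\alpha}\,d\alpha$.
Integrating the $\alpha$-derivative of $e^{z\cos\alpha}\sin\alpha$ over a period gives
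\begin{equation}
\label{eq:bessel}
 I_0''+\frac1z I_0'=I_0 .
\end{equation}
No first order equation $I_0'=rI_0$ with rational $r$ is possible.
Indeed, $I_0'/I_0$ is the mean of $\cos\alpha$ under the von Mises distribution,
and it tends to $\pm1$ as $z\to\pm\infty$,
whereas a rational function cannot have two different finite limits at $\pm\infty$.
We treat $\sog$ in the same two steps.
The differential equations again come from (\ref{eq:bessel}),
and the four vertices of a tetrahedron replace the two limits $\pm1$.

\citet{Sei2013} proved the differential equations through an identity in the Weyl algebra
in nine variables, with twelve auxiliary operators found by symbolic computation.
They obtained the rank from a computer algebra program.
\citet[Propositions 2 and 3]{Koyama2015} derived the equations by hand.
He expressed the off-diagonal entries of the matrix, acting on the integrand,
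through left and right invariant vector fields.
He then substituted these expressions into the orthogonality relations for three of the equations
and into a cofactor identity for the other three.
The rank is not treated there. \citet[Section 3]{Adamer2020} confirmed it, again by computer.
For the related Fisher--Bingham system, \citet{Koyama2014} found the rank by hand,
by reducing all $S$-pairs of a Gr\"obner basis.

Our proof has two known ingredients, and we prove both below.
One is the one-dimensional integral of \citet{Wood1993},
in the corrected form of \citet[Theorem II.1]{Lee2018}.
The other is the crudest form of Laplace's method:
along a ray of parameters, an exponential family concentrates at its mode.
Telling exponential integrals apart by their asymptotics is a classical device,
but we have not seen it applied to this rank.
The six Bessel equations that we read off from Wood's integral also have a known counterpart.
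Under the quaternion correspondence of \citet{Prentice1986},
they become the Euler--Darboux equations for the Bingham distribution on $S^3$,
which \citet[Lemma 3]{SeiKume2015} obtained from a contour integral.
We use neither the correspondence nor the contour integral.

After fixing notation, we prove two lemmas on the normalizing constant
in Section \ref{sec:fisher}.
In Section \ref{sec:equations} we deduce the theorem and write down the Pfaffian system.

\subsection{Notation and preliminaries}
\label{subsec:notation}

Let $\mu$ be the uniform distribution (Haar probability measure) on $\sog$.
Fisher distribution with parameter $\diag(\theta_1,\theta_2,\theta_3)$ has the normalizing constant
\[
 c(\theta)=\int_{\sog}\exp(\theta_1x_{11}+\theta_2x_{22}+\theta_3x_{33})\,\mu(dX),
 \qquad X=(x_{ij}).
\]
This function is entire, and it is positive on $\mathbb{R}^3$.
It is symmetric in $\theta_1,\theta_2,\theta_3$,
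since conjugation by a permutation matrix preserves $\sog$ and $\mu$.

We use the standard description of $\mu$ by Euler angles.
Write $X=Q_3(\phi)Q_1(\eta)Q_3(\psi)$, where $Q_i(\cdot)$ is the rotation about the $i$-th axis,
and put $u=\cos\eta$.
Under $\mu$ the variables $\phi,\psi\in\mathbb{R}/2\pi\mathbb{Z}$ and $u\in[-1,1]$
are independent and uniform, and
\begin{equation}
\label{eq:euler}
\begin{split}
 x_{11}&=\cos\phi\cos\psi-u\sin\phi\sin\psi,\\
 x_{22}&=u\cos\phi\cos\psi-\sin\phi\sin\psi,\qquad x_{33}=u .
\end{split}
\end{equation}

Put $\Rd_i=\Rd/\Rd\theta_i$, and let $R=\mathbb{C}(\theta)\langle\Rd_1,\Rd_2,\Rd_3\rangle$
be the ring of differential operators with rational coefficients.
It acts on meromorphic functions.
If a system of operators generates the left ideal $J$ of $R$,
its {\em holonomic rank} is $\dim_{\mathbb{C}(\theta)}R/J$.
In a fraction containing derivatives, the denominator is understood to stand on the left.

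\section{Two properties of Fisher distribution on $\sog$}
\label{sec:fisher}

We begin with the formula of \citet{Wood1993} and \citet{Lee2018}.

\begin{lemma}
\label{lem:wood}
Put $s_\pm=(\theta_1\pm\theta_2)/2$. Then
\[
 c(\theta)=\frac12\int_{-1}^1 I_0\bigl((1+u)s_+\bigr)\,I_0\bigl((1-u)s_-\bigr)\,e^{\theta_3u}\,du .
\]
\end{lemma}

\begin{proof}
By (\ref{eq:euler}) we have $x_{11}\pm x_{22}=(1\pm u)\cos(\phi\pm\psi)$, so that
\[
 \sum_i\theta_ix_{ii}=(1+u)s_+\cos(\phi+\psi)+(1-u)s_-\cos(\phi-\psi)+\theta_3u .
\]
The angles $\phi+\psi$ and $\phi-\psi$ are independent and uniform,
because a surjective homomorphism of the torus preserves Haar measure.
Averaging over them gives the formula.
\end{proof}

The next lemma will give the lower bound for the rank.

\begin{lemma}
\label{lem:independent}
The functions $c,\Rd_1c,\Rd_2c,\Rd_3c$ are linearly independent over $\mathbb{C}(\theta)$.
\end{lemma}

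\begin{proof}
Take $\theta\in\mathbb{R}^3$ with $\theta_1\theta_2\theta_3>0$ and put $\epsilon_i=\sgn\theta_i$.
Let $\Pr_t$ and $E_t$ refer to Fisher distribution with parameter $t\theta$, $t>0$.
Its density is proportional to $e^{-tg}$, where
\[
 g(X)=\sum_i\bigl(|\theta_i|-\theta_ix_{ii}\bigr)=\sum_i|\theta_i|\,|x_{ii}-\epsilon_i| .
\]
The continuous function $g$ vanishes at the rotation $\diag(\epsilon_1,\epsilon_2,\epsilon_3)$.
So for every $\delta>0$ we have $\mu(g<\delta)>0$ and
$\Pr_t(g\ge2\delta)\le e^{-t\delta}/\mu(g<\delta)\to0$ as $t\to\infty$.
Since $g$ is bounded, $E_t[g]\to0$, and therefore
\begin{equation}
\label{eq:limit}
 \frac{(\Rd_ic)(t\theta)}{c(t\theta)}=E_t[x_{ii}]\longrightarrow\epsilon_i .
\end{equation}

Suppose that $p_0c+\sum_{i=1}^3p_i\Rd_ic=0$ with $p_0,\dots,p_3$ not all zero.
We may assume that they are polynomials.
Let $d$ be the largest of their degrees, and let $q_i$ be the homogeneous part of $p_i$ of degree $d$.
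Evaluate the relation at $t\theta$, divide by $t^dc(t\theta)$ and let $t\to\infty$.
By (\ref{eq:limit}),
\[
 q_0+\epsilon_1q_1+\epsilon_2q_2+\epsilon_3q_3=0
\]
on the open octant with signs $\epsilon$, and hence identically.
This holds for each of
\[
 \epsilon=(1,1,1),\ \ (1,-1,-1),\ \ (-1,1,-1),\ \ (-1,-1,1).
\]
The four vectors $(1,\epsilon_1,\epsilon_2,\epsilon_3)$ are mutually orthogonal,
so $q_0=q_1=q_2=q_3=0$. This contradicts the choice of $d$.
\end{proof}

\section{Differential equations for the normalizing constant}
\label{sec:equations}

For $\{i,j,k\}=\{1,2,3\}$ we define
\begin{align*}
 H_i&=\Rd_i^2+m_{ij}+m_{ik}-1,
 \qquad\text{where}\quad
 m_{ij}=m_{ji}=\frac{\theta_i\Rd_i-\theta_j\Rd_j}{\theta_i^2-\theta_j^2},\\
 \ell_{ij}&=(\theta_i^2-\theta_j^2)(\Rd_i\Rd_j-\Rd_k)-(\theta_j\Rd_i-\theta_i\Rd_j).
\end{align*}
The $H_i$ are the operators of \citet{Muirhead1970} for ${}_0F_1(3/2;Y)$,
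with the eigenvalues of the $3\times3$ matrix $Y$ written as $\theta_i^2/4$.
The $\ell_{ij}=-\ell_{ji}$ are the extra operators of \citet{Sei2013}.
Let $J$ be the left ideal of $R$ generated by $H_1,H_2,H_3,\ell_{12},\ell_{13},\ell_{23}$.

\begin{theorem}[{\citealp[Theorem 1]{Sei2013}}]
\label{th:main}
\leavevmode
\begin{enumerate}
\item The operators $H_i$ and $\ell_{ij}$ annihilate $c$.
\item The system of these six operators has holonomic rank $4$.
A basis of $R/J$ is $1,\Rd_1,\Rd_2,\Rd_3$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. By (\ref{eq:bessel}), the operator $\Rd_{s_\pm}^2+s_\pm^{-1}\Rd_{s_\pm}$
multiplies the integrand of Lemma \ref{lem:wood} by $(1\pm u)^2$.
So does the operator $(1\pm\Rd_3)^2$.
Since $\Rd_{s_\pm}=\Rd_1\pm\Rd_2$, the function $c$ is annihilated by
\[
 B_\pm=(\Rd_1\pm\Rd_2)^2+2\,\frac{\Rd_1\pm\Rd_2}{\theta_1\pm\theta_2}-(1\pm\Rd_3)^2 .
\]
Expand the squares, and multiply the numerator and the denominator of the fraction by $\theta_1\mp\theta_2$:
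\begin{align*}
 B_\pm&=\bigl(\Rd_1^2+\Rd_2^2-\Rd_3^2+2m_{12}-1\bigr)
 \pm2\Bigl(\Rd_1\Rd_2-\Rd_3-\frac{\theta_2\Rd_1-\theta_1\Rd_2}{\theta_1^2-\theta_2^2}\Bigr)\\
 &=(H_1+H_2-H_3)\pm\frac{2\,\ell_{12}}{\theta_1^2-\theta_2^2}.
\end{align*}
Hence $\ell_{12}$ and $H_1+H_2-H_3$ annihilate $c$.
By the symmetry of $c$, so do all $\ell_{ij}$ and $H_i+H_j-H_k$,
and so does $2H_i=(H_i+H_j-H_k)+(H_i+H_k-H_j)$.

2. Modulo $J$, the six generators express the six monomials $\Rd_i\Rd_j$ ($i\le j$)
as operators of order at most one.
By induction on the order, $1,\Rd_1,\Rd_2,\Rd_3$ span $R/J$.
A linear combination of them that lies in $J$ annihilates $c$ by part 1,
and it is therefore zero by Lemma \ref{lem:independent}.
\end{proof}

\begin{remark}
The nine-variable identity of \citet{Sei2013} also places $\ell_{ij}$
in the restriction of their nine-variable ideal to diagonal matrices.
That intermediate fact is not part of the theorem, and we neither use nor reprove it.
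\end{remark}

The second theorem of \citet{Sei2013} is the matrix form of the first.

\begin{theorem}[{\citealp[Theorem 2]{Sei2013}}]
\label{th:pfaffian}
Put $a_{ij}=\theta_j/(\theta_i^2-\theta_j^2)$ and $C=(c,\Rd_1c,\Rd_2c,\Rd_3c)^\top$.
The Pfaffian system of $J$ is $\Rd_iC=P_iC$, $i=1,2,3$, where
\begin{gather*}
 P_1=\begin{pmatrix}
 0&1&0&0\\
 1&a_{21}+a_{31}&a_{12}&a_{13}\\
 0&a_{12}&a_{21}&1\\
 0&a_{13}&1&a_{31}
 \end{pmatrix},\qquad
 P_2=\begin{pmatrix}
 0&0&1&0\\
 0&a_{12}&a_{21}&1\\
 1&a_{21}&a_{12}+a_{32}&a_{23}\\
 0&1&a_{23}&a_{32}
 \end{pmatrix},\\
 P_3=\begin{pmatrix}
 0&0&0&1\\
 0&a_{13}&1&a_{31}\\
 0&1&a_{23}&a_{32}\\
 1&a_{31}&a_{32}&a_{13}+a_{23}
 \end{pmatrix}.
\end{gather*}
\end{theorem}

\begin{proof}
The rows of $P_i$ are the coordinates of $\Rd_i,\Rd_i\Rd_1,\Rd_i\Rd_2,\Rd_i\Rd_3$
in the basis of Theorem \ref{th:main}.
They are read off from $H_i$ and $\ell_{ij}$, which say that, modulo $J$,
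\begin{align*}
 \Rd_i^2&\equiv1+(a_{ji}+a_{ki})\Rd_i+a_{ij}\Rd_j+a_{ik}\Rd_k,\\
 \Rd_i\Rd_j&\equiv a_{ij}\Rd_i+a_{ji}\Rd_j+\Rd_k .\qedhere
\end{align*}
\end{proof}

Because Lemma \ref{lem:independent} concerns the function $c$ itself,
the same proof shows that no further equation for $c$ can lower the rank.
\citet[Proposition 3.6]{Adamer2020} obtained this fact from machine computations
with a Weyl closure and a holonomic dual.

\begin{corollary}
Every operator in $R$ that annihilates $c$ belongs to $J$.
\end{corollary}

\begin{proof}
Such an operator is congruent modulo $J$ to an operator of order at most one.
The latter also annihilates $c$, so it is zero by Lemma \ref{lem:independent}.
\end{proof}

\end{document}
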